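\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\BigO}[1]{\mathcal{O}(#1)}
\newcommand{\lead}[1]{\medskip\noindent\textbf{#1}}

\title{Incremental Fixed-Point Methods with Optimal Pass Complexity and Polylogarithmic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a fixed point of an average of $n$ nonexpansive operators (equivalently, a root of an average of co-coercive operators) when the components are visited in a fixed cyclic order and each answer is delayed by $\tau$ visits.
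Accelerated incremental aggregated methods store $n$ vectors, and their bound of $\BigO{1/\epsilon}$ passes for a residual $\epsilon$ is no better than that of the full-batch Halpern iteration.
We construct a deterministic method that needs $\BigO{\epsilon^{-1/2}+\tau/(n\epsilon)}$ passes and keeps no table of component values.
It makes $\mathrm{polylog}(1/\epsilon)$ evaluations per visit and stores $\tau\,\mathrm{polylog}(1/\epsilon)$ vectors, whatever the value of $n$.
The number of passes is optimal up to an absolute constant, even among deterministic cyclic methods with unlimited memory.
For large $n$, the squared residual after $K$ passes is thus $\BigO{1/K^4}$ rather than $\BigO{1/K^2}$.
The components may be nonlinear and nondifferentiable.
The main tool is a procedure that compresses the history of a primal-dual iteration while losing only a vanishing fraction of its progress.
We also give a simple variant with logarithmic memory, and a distributed method that uses the optimal number of rounds although its workers keep no state.
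\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

\noindent\textbf{(a) Problem statement.}
Given $G_1,\dots,G_n:\R^p\to\R^p$, we consider the equation
\begin{equation}\label{eq:CE}
\text{Find $x^\star\in\R^p$ such that } Gx^\star=0,\qquad\text{where } G:=\frac1n\sum_{i=1}^nG_i. \tag{CE}
\end{equation}
We take the origin as the initial point and make the following assumption.

\begin{assumption}\label{as:A1}
Equation \eqref{eq:CE} has a solution $x^\star$ with $\norm{x^\star}\le R$, and every $G_i$ is $\beta$-co-coercive for some $\beta>0$:
\[
\ip{G_ix-G_iy,\,x-y}\ge\beta\norm{G_ix-G_iy}^2\qquad\forall x,y\in\R^p.
\]
\end{assumption}

The second condition says that each $F_i:=I-2\beta G_i$ is nonexpansive, so \eqref{eq:CE} asks for a fixed point of $F:=\frac1n\sum_iF_i$.
We look for a point $z$ with $\norm{Gz}\le\epsilon$, and we write $\kappa:=R/(\beta\epsilon)$, assuming $\kappa\ge2$.
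The components are visited in the order $1,\dots,n,1,\dots,n,\dots$, and $n$ consecutive visits form a \emph{pass}.

\lead{(b) Motivation.}
Nguyen-Trung and Tran-Dinh \cite{NT2025} proposed an accelerated fixed-point framework for delayed oracles.
Its incremental aggregated instance keeps the latest value of every component in a buffer of $n$ vectors and updates the iterate after every visit.
Their complexity bound is linear in the age of the oldest buffer entry, which is $n$, and so it amounts to $\BigO{1/\epsilon}$ passes.
Halpern's iteration \cite{Halpern1967,Lieder2021} has the same guarantee with one update per pass and no buffer.
This leaves two questions.
Can updating within a pass improve the worst-case order?
If so, must the method store something for each component?
We show that the answers are yes and no, respectively.

\lead{(c) Contributions.}
\begin{compactitem}
\item[(i)] Our main result (Theorem~\ref{th:main}) is a deterministic cyclic method that tolerates a delay of $\tau$ visits and needs $\BigO{\sqrt\kappa+\tau\kappa/n}$ passes.
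It evaluates a component at $M=(\log\kappa)^{\BigO1}$ points per visit and stores $\BigO{\tau M}$ vectors.
\item[(ii)] No deterministic cyclic method can use fewer passes, up to a constant, whatever its memory (Theorem~\ref{th:lower}).
The same theorem shows that the weaker average co-coercivity allowed in \cite{NT2025} forces $\Omega(\kappa)$ passes.
\item[(iii)] A short recursion with explicit constants has $M=\BigO{\log\kappa}$, and its exponent of $\kappa$ can be made arbitrarily close to the optimal one (Theorem~\ref{th:simple}).
\item[(iv)] In a server-worker system, $\BigO{\sqrt\kappa}$ rounds with messages of $(\log\kappa)^{\BigO1}$ vectors suffice, even if the workers remember nothing between rounds (Corollary~\ref{co:stateless}).
\end{compactitem}

\lead{\textit{Algorithmic and analysis highlights.}}
First, we write a small perturbation of $F$ as the compression of a strictly causal nonexpansive operator on a product space.
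The associated resolvents, of any step size, can then be evaluated exactly in one sweep through the data.

Second, vectors of the product space are never stored.
Each is described by a list of resolvent steps, and the list is replayed in every sweep.
If the list grew with the number of sweeps, the replay would cancel the gain in the number of evaluations.
The whole difficulty is to keep it short.

Third, we shorten the list recursively.
A constant loss per level of the recursion would leave a factor $\kappa^{o(1)}$ in the number of passes, so we need a loss close to one.
We first run an anchored iteration in many small steps and keep only a few of its averages.
With these averages as a guide, the same state can be rebuilt approximately in a few large steps, at a small fraction of the original cost (Lemma~\ref{le:amplify}).

\lead{(d) Related work and comparison.}

\smallskip\noindent\textit{(i) Incremental methods.}
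To our knowledge, the published guarantees for deterministic methods under Assumption~\ref{as:A1} are no better than $\BigO{\kappa}$ passes.
This order is optimal if only $G$ can be evaluated \cite{ParkRyu2022}.
Cyclic aggregated methods for minimization were analyzed in \cite{GOP2017,MGR2018}.
For minimization, however, no deterministic incremental method improves on the order of full-batch acceleration \cite{WS2016}.
Splitting schemes that evaluate co-coercive operators sequentially are characterized in \cite{ACGN2025}, and the memory needed by resolvent splitting is studied in \cite{MT2023}.
Variance-reduced methods \cite{CAD2024,Zhou2026} assume random access to the components, which our model does not provide.
Recomputing a control variate in place of storing it goes back to SVRG \cite{JZ2013}.

\smallskip\noindent\textit{(ii) Square-root rates and lower bounds.}
Co-coercivity gives Douglas--Rachford splitting a square-root dependence on the condition number \cite{Giselsson2017}.
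The same dependence holds for the number of communication rounds of ProxSkip for variational inequalities \cite{ZCSL2024}, in which each worker keeps a control variate.
Our lower bounds use standard chain constructions \cite{AS2015,ParkRyu2022,WS2016}.
Censor and Shehu \cite{CS2026} proved that a delay multiplies the complexity of a single monotone Lipschitz operator by $\tau$.

\smallskip\noindent\textit{(iii) Tools taken from elsewhere.}
Our frames are scaled versions of Spingarn's partial inverse \cite{Spingarn1983}.
Condition \eqref{eq:solver} is a relative error criterion of the kind introduced by Solodov and Svaiter \cite{SS1999}.
The potential function in Lemmas~\ref{le:halpern} and \ref{le:sine} is that of the accelerated proximal point method \cite{Kim2021,Lieder2021}.
The comparison of a coarse and a fine discretization follows the idea of Crandall and Liggett \cite{CL1971}.
The stages in the proof of Theorem~\ref{th:main} are modeled on recursive regularization \cite{AllenZhu2018,LOZ2023}.
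The sine weights in Section~\ref{subsec:lift} are suggested by the extremal vector for the numerical radius of a nilpotent shift \cite{HH1992}.

\lead{(e) Paper outline.}
Section~\ref{sec:background} fixes the oracle model and recalls Halpern's iteration.
Section~\ref{sec:framework} builds the methods and proves the main results.
Section~\ref{sec:applications} gives applications.
The technical lemmas are proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background and Mathematical Tools}\label{sec:background}

\subsection{Basic concepts}

\noindent\textbf{(a) Notation.}
Constants hidden in $\BigO{\cdot}$ are absolute unless we say otherwise.
For a sequence $(a_j)$ we put $\Delta a_j:=a_j-a_{j-1}$.

\lead{(b) Monotone sets.}
Let $\X$ be a Euclidean space.
A set $\Gc\subset\X\times\X$ is monotone if $\ip{u-u',v-v'}\ge0$ for all $(u,v),(u',v')\in\Gc$.
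We use Minty's theorem \cite[Theorem~21.1]{BC2017}: a monotone set is maximal if and only if every $a\in\X$ equals $u+v$ for some $(u,v)\in\Gc$.
This pair is then unique.

\lead{(c) The cyclic delayed oracle.}
Visit $t=1,2,\dots$ belongs to the component $i(t)\equiv t \pmod n$.
At this visit a \emph{cyclic method} submits a finite, possibly empty, list of points.
It may use the values of $G_{i(t)}$ at these points from visit $t+\tau$ on.
Here $\tau\ge1$ is an integer, and $\tau=1$ means that there is no delay.
The output is formed once all answers have arrived.
The \emph{width} of the method is the largest length of a list.
Its \emph{storage} is the number of vectors of $\R^p$ held at one time, including pending answers.
Our methods only form linear combinations, with coefficients that do not depend on the answers.

\subsection{Halpern's iteration in proximal form}

The following sequence is used only in the analysis, as a reference for the computed ones.

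\begin{lemma}\label{le:halpern}
Let $\Gc$ be maximal monotone and $B\ge1$ be an integer.
Put $w_0:=0$, and define $(u_k,v_k)\in\Gc$ and $w_k$ by
\begin{equation}\label{eq:halpern}
k(u_k+v_k)=w_{k-1},\qquad w_k:=k(u_k-v_k).
\end{equation}
Thus $\Delta w_k=-2kv_k$ and $ku_k=\frac12(w_{k-1}+w_k)$.
With $\rho:=\norm{w_B}/B$, we have for $1\le k\le B$
\begin{equation}\label{eq:halpern_bounds}
\norm{w_k}^2-\norm{w_{k-1}}^2\ge k\norm{\Delta w_k}^2
\qquad\text{and}\qquad
k\norm{v_k}\le\norm{u_k}\le2\rho .
\end{equation}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Buffer-Free Fixed-Point Framework with Cyclic Delayed Oracle}\label{sec:framework}

\subsection{The lifted operator and its evaluation}\label{subsec:lift}

\noindent\textbf{(a) The lifted operator.}
Let $N\ge\max\{2n,4\tau\}$ be a multiple of $n$, and let
\[
\sigma_t:=\sin\frac{\pi(t-1/2)}{N}\quad(1\le t\le N+\tau),\qquad \norm\sigma^2:=\sum_t\sigma_t^2 .
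\]
Equip $\X:=(\R^p)^{N+\tau}$ with the inner product $\norm{\sigma}^{-2}\sum_t\ip{x_t,x'_t}$.
The map $Vz:=(\sigma_tz)_t$ is an isometry from $\R^p$ into $\X$.
We call $\bar x:=V^*x=\norm\sigma^{-2}\sum_t\sigma_tx_t$ the \emph{mean} of $x$, and we use the orthogonal projections $P:=VV^*$ and $Q:=I-P$.
Define $\T:\X\to\X$ by
\[
(\T x)_t:=0\quad(1\le t\le\tau),\qquad
(\T x)_{t+\tau}:=\sigma_tF_{i(t)}(x_t/\sigma_t)\quad(1\le t\le N).
\]
This operator is nonexpansive because every $F_i$ is.

\begin{lemma}\label{le:lift}
Under Assumption~\ref{as:A1}, the operator $\Phi z:=\frac12(z-V^*\T Vz)$ has a zero $z^\star$ with $\norm{z^\star}\le R$, and
\begin{equation}\label{eq:lift}
\beta\norm{Gz}\le4\norm{\Phi z}+7R\tau^2/N^2\qquad\forall z\in\R^p .
\end{equation}
\end{lemma}

By nonexpansiveness and Minty's theorem, the set
\[
\Mc:=\big\{(y,g)=\big(\tfrac12(x+\T x),\tfrac12(x-\T x)\big):x\in\X\big\}
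\]
is maximal monotone.
We call $(y,g)\in\Mc$ \emph{diagonal} if $Q(y+g)=0$.
In this case $y+g=Vz$ for some $z\in\R^p$, and $\bar g=\Phi z$ and $\bar y=z-\Phi z$.
For two diagonal points, monotonicity reads
\begin{equation}\label{eq:diagonal}
\ip{\bar y-\bar y',\,\bar g-\bar g'}\ge\norm{Q(g-g')}^2 .
\end{equation}
In particular, every diagonal point satisfies $\ip{\bar y-z^\star,\bar g}\ge0$.

\lead{(b) Stacks.}
For $\gamma>0$ and $a\in\X$, the equation $y+\gamma g=a$ has exactly one solution in $\Mc$.
Indeed, in terms of $x=y+g$ it is the explicit recursion
\begin{equation}\label{eq:recursion}
x_t=\frac{2a_t+(\gamma-1)(\T x)_t}{\gamma+1},
\end{equation}
in which $(\T x)_t$ is zero or depends only on $x_{t-\tau}$.

A \emph{stack} of height $M$ is a list of \emph{nodes} $(y^j,g^j)\in\Mc$, $1\le j\le M$, defined by
\[
y^j+\gamma_jg^j=Vz^j+\sum_{l<j}(c_{jl}\,y^l+c'_{jl}\,g^l).
\]
We store only the scalars, the vectors $z^j\in\R^p$, and the means $\bar y^j,\bar g^j\in\R^p$.
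A vector of $\X$ is \emph{available} if it is given as a linear combination of the $y^j$, the $g^j$, and one vector $Vz$.
The mean of an available vector is known, so its images under $P$ and $Q$ are available too.
Its image under $P$ remains available after nodes are deleted.

\lead{(c) Sweeps.}
Given an available $a$ and $\gamma>0$, we \emph{push} the node $y+\gamma g=a$ as follows.
For $t=1,\dots,N+\tau$, we use \eqref{eq:recursion} to compute the $t$-th coordinates of all nodes, in the order of the stack.
This needs only the stored data and the answers from visit $t-\tau$.
If $t\le N$, we submit the points $x^j_t/\sigma_t$.
We then add the new coordinates to the running sums for the means and discard them.
Finally, we wait for the next pass to begin.

We call this procedure a \emph{sweep}.
If the height, including the new node, is at most $M$, then
\begin{equation}\label{eq:sweep}
\text{a sweep takes at most $2N/n$ passes, with width $M$ and storage $\BigO{\tau M}$.}
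\end{equation}
Deleting nodes on which no remaining node depends costs nothing.

\subsection{Frames, solvers and their key properties}\label{subsec:solvers}

\noindent\textbf{(a) Frames.}
A \emph{frame} consists of two numbers $\lambda,\nu>0$ and a pair $(y_0,g_0)$ of available vectors, its \emph{center}.
Its \emph{strength} is $\lambda\nu$.
It assigns to $(y,g)$ the coordinates
\begin{equation}\label{eq:frame}
u=\lambda^{-1}P(y-y_0)+\nu^{-1}Q(g-g_0),\qquad v=\lambda P(g-g_0)+\nu Q(y-y_0).
\end{equation}
This affine bijection satisfies $\ip{u-u',v-v'}=\ip{y-y',g-g'}$, so the image of $\Mc$ is maximal monotone.
The unique point of this image with $u^*+v^*=0$ is the \emph{target} of the frame.
At strength one we have $u+v=\lambda^{-1}(y-y_0)+\lambda(g-g_0)$, so the target is obtained by one push.

Two operations produce new frames.
\emph{Translation} by an available pair $(a,a')$ gives the coordinates $(u-a,v-a')$ and preserves the strength.
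\emph{Scaling} by $\Lambda=\alpha P+\alpha'Q$, where $\alpha,\alpha'>0$, gives the coordinates $(\Lambda^{-1/2}u,\Lambda^{1/2}v)$ and multiplies the strength by $\sqrt{\alpha\alpha'}$.

\lead{(b) Solvers.}
A \emph{mixture} of nodes $(u_j,v_j)$ with probability weights $\pi_j$ is the triple
\[
u:=\sum_j\pi_ju_j,\qquad v:=\sum_j\pi_jv_j,\qquad \xi:=\sum_j\pi_j\ip{u_j-u,\,v_j-v}.
\]
The number $\xi$ does not depend on the frame and is never computed.
For every point $(u',v')$ of $\Mc$, written in the same frame,
\begin{equation}\label{eq:mixture}
\ip{u-u',v-v'}+\xi=\sum_j\pi_j\ip{u_j-u',v_j-v'}\ge0 .
\end{equation}

\begin{definition}\label{de:solver}
Let $0<\delta\le\frac15$.
A \emph{$\delta$-solver of strength $s$} is a procedure that, given any stack and any frame of strength $s$, adds nodes to the stack and returns a mixture of them with
\begin{equation}\label{eq:solver}
\ip{u,v}+\xi+\norm v^2+\delta\big(\norm u^2+\norm v^2\big)\le0 .
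\end{equation}
Its \emph{cost} is the number of sweeps.
Its \emph{footprint} is the number of added nodes that remain at the end, and its \emph{peak} is the largest number of added nodes present at one time.
\end{definition}

In a frame of strength $\frac12$, the point with $u+2v=0$ is the target of the frame scaled by $2I$, which has strength one.
It satisfies \eqref{eq:solver} with $\xi=0$ for all $\delta\le\frac15$.
We call this the \emph{basic solver}.
Its cost, footprint and peak are one.

The next lemma approximates targets of any larger strength, and rounds the result to one node.

\begin{lemma}\label{le:target}
Suppose that a $\delta$-solver of strength $s$ is given.
Consider a frame of strength $S=hs$ with $2\delta h\ge1$ and target $(u^*,v^*)$.
\begin{compactitem}
\item[\rm(i)] For $\zeta\in(0,1)$, $\lceil h\ln(1/\zeta)\rceil$ calls give an available $a$ with $\norm{a-u^*}\le\zeta\norm{u^*}$.
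\item[\rm(ii)] If $S\ge1$, then $\lceil h\ln(8S^2)\rceil$ calls and one more sweep give a node with $\norm{u+v}\le\frac14\norm v$.
It is the only added node that remains on the stack.
\end{compactitem}
\end{lemma}

\lead{(c) Amplification.}
Lemma~\ref{le:target}(ii) loses a logarithmic factor, which we cannot afford at every level of a recursion.
We therefore apply it only to frames whose total strength is a small fraction of the strength we want.
For an integer $\ell$, let
\begin{equation}\label{eq:params}
\begin{gathered}
\eta:=\ell^{-1},\quad \delta:=\ell^{-3},\quad \theta:=\ell^{-4},\quad J:=\ell^{24},\quad b:=8\ell^{27},\quad B:=Jb,\\
H:=(1-c\eta)B,\qquad \Theta:=\theta P+Q,\qquad t_j:=(j-\tfrac12)b+\tfrac12,
\end{gathered}
\end{equation}
where $c$ is the absolute constant of Lemma~\ref{le:amplify}.

\begin{algo}[From strength $s$ to strength $Hs$]\label{alg:amplify}
Scale the given frame by $I/H$.
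All coordinates below refer to the resulting \emph{working frame}, which has strength $s$.
\begin{compactenum}
\item \textit{Guide.}
Put $\tilde w_0:=0$.
For $k=1,\dots,B$, call the solver in the working frame translated by $(\tilde w_{k-1}/k,0)$.
If the result is $(\tilde u_k,\tilde v_k,\tilde\xi_k)$, put $\tilde w_k:=\tilde w_{k-1}-2k\tilde v_k$.
\item \textit{Deletion.}
Store the means of $\tilde w_b,\tilde w_{2b},\dots,\tilde w_{Jb}$, and delete all nodes added in Step~1.
\item \textit{Reconstruction.}
Put $\hat W_0:=0$.
For $j=1,\dots,J$, let
\[
a_j:=t_j^{-1}\big(\Theta\hat W_{j-1}+(1-\theta)P\tilde w_{jb}\big).
\]
Apply Lemma~\ref{le:target}(ii) to the working frame translated by $(a_j,0)$ and then scaled by $2b\Theta$.
If the resulting node is $(\hat u_j,\hat v_j)$, put $\hat W_j:=\hat W_{j-1}-2bt_j\hat v_j$.
\item \textit{Output.}
Return the mixture of these $J$ nodes with weights proportional to $\omega_jt_j^2$, where $\omega_j:=1$ if $j>(1-\eta)J$ and $\omega_j:=\eta^3$ otherwise.
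\end{compactenum}
\end{algo}

Step~1 follows \eqref{eq:halpern} approximately, and Step~3 follows the same trajectory with steps that are $b$ times longer.
Most of the mean is now supplied by the guide.
This is why each frame in Step~3 has strength only $2b\sqrt\theta\,s$.

\begin{lemma}\label{le:amplify}
There is an absolute constant $c\ge1$ such that the following holds for every integer $\ell\ge2c$.
Suppose that a $\delta$-solver of strength $s\ge\frac12$ has cost $K\ge1$, footprint at most $J$ and peak $M$, and that $\ln(8H^2s^2)\le\ell$.
Then Algorithm~\ref{alg:amplify} is a $\delta$-solver of strength $Hs$, with cost at most $(1+3\eta)BK$, footprint $J$, and peak at most $M+BJ$.
\end{lemma}

\subsection{Complexity of the framework}\label{subsec:complexity}

\noindent\textbf{(a) Main result 1: Optimal number of passes with polylogarithmic memory.}

\begin{theorem}\label{th:main}
For all integers $n,\tau,m\ge1$ there is a deterministic cyclic method with delay $\tau$ that has the following properties under Assumption~\ref{as:A1}, in every dimension $p$.
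\begin{compactitem}
\item[\rm(i)] \textbf{Residual.} Its output $z$ satisfies $\norm{Gz}\le13\cdot4^{-m}R/\beta$.
\item[\rm(ii)] \textbf{Passes.} It makes $\BigO{2^m}$ sweeps, which take $\BigO{2^m+4^m\tau/n}$ passes in total.
\item[\rm(iii)] \textbf{Memory.} Its width is at most $M=\BigO{m^{80}}$, and its storage is $\BigO{\tau M}$.
\end{compactitem}
Consequently, $\norm{Gz}\le\epsilon$ is reached with
\[
\mathcal O\Big(\sqrt\kappa+\frac{\tau\kappa}{n}\Big)\ \text{passes},\qquad
(n\sqrt\kappa+\tau\kappa)(\log 2\kappa)^{\BigO1}\ \text{evaluations},\qquad
\tau(\log 2\kappa)^{\BigO1}\ \text{stored vectors}.
\]
\end{theorem}

\begin{proof}
Let $N$ be the least multiple of $n$ with $N\ge\max\{2n,2^{m+2}\tau\}$, and let $\ell:=\max\{\lceil2c\rceil,2m+3\}$.
The proof has three steps.

\smallskip\noindent\textit{\underline{Step 1}. Targets can be approximated at a cost linear in the strength.}
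Start from the basic solver and apply Lemma~\ref{le:amplify} as long as the resulting strength $s_l:=H^l/2$ is at most $2^m$.
This is allowed because $\ln(8\cdot4^m)\le\ell$.
Since $l\le m+1\le1/\eta$, the solver of level $l$ has peak at most $1+\ell BJ$, and its cost is at most
\[
\big((1+3\eta)B\big)^l=2s_l\Big(\frac{1+3\eta}{1-c\eta}\Big)^l=\BigO{s_l}.
\]

Now let a frame of strength $S\in[2,2^m]$ and a number $\zeta\le\frac12$ be given.
If $S\ge1/\delta$, apply Lemma~\ref{le:target}(i) with the largest $s_l\le\delta S$, so that $1/\delta\le h<H/\delta$.
Otherwise apply it with the basic solver, regarded as a $\frac15$-solver, and $h=2S\ge4$.
In both cases we obtain
\begin{equation}\label{eq:linear_cost}
\norm{a-u^*}\le\zeta\norm{u^*}\quad\text{after }\BigO{S\ln(1/\zeta)}\text{ sweeps},
\end{equation}
and the number of added nodes is at all times $\BigO{BJ\delta^{-1}\ln(1/\zeta)}$.

\smallskip\noindent\textit{\underline{Step 2}. Proximal stages whose steps first grow and then shrink.}
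For $0\le j\le2m$ put
\[
S_j:=2^{m-|m-j|},\qquad \zeta_j:=2^{-|m-j|}/8,\qquad R_j:=4^{-\min\{j,m\}}R .
\]
We maintain $z_j\in\R^p$ and an available $\hat g_j\in Q\X$, with $z_0:=0$ and $\hat g_0:=0$.
Stage $j$ uses the frame with $\lambda=S_j$, $\nu=1$ and center $(Vz_j-\hat g_j,\hat g_j)$.
By \eqref{eq:frame}, its target $(y_j,g_j)$ is diagonal, and
\begin{equation}\label{eq:stage}
\bar y_j+S_j^2\bar g_j=z_j,\qquad u_j^*=-S_jV\bar g_j+(Qg_j-\hat g_j).
\end{equation}
For $j=0$ we compute $a=u_0^*$ by one push.
For $1\le j<2m$ we compute $a$ by \eqref{eq:linear_cost} with $\zeta=\zeta_j/9$.
We then set $z_{j+1}:=z_j+S_j\bar a$ and $\hat g_{j+1}:=\hat g_j+Qa$.
With $E_j:=\norm{a-u_j^*}$, this gives
\begin{equation}\label{eq:stage_error}
\norm{z_{j+1}-\bar y_j}\le S_jE_j,\qquad \norm{\hat g_{j+1}-Qg_j}\le E_j .
\end{equation}
The output is $z:=z_{2m}$.

The number of sweeps is $\BigO{\sum_jS_j(1+|m-j|)}=\BigO{2^m}$.
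The height of the stack is $\BigO{m^2BJ/\delta}=\BigO{m^{80}}$, and the other stored vectors obey the same bound.
Since $N/n=\BigO{1+2^m\tau/n}$, statements (ii) and (iii) follow from \eqref{eq:sweep}.

\smallskip\noindent\textit{\underline{Step 3}. The residual.}
Since $\ip{\bar y_j-z^\star,\bar g_j}\ge0$, the first relation in \eqref{eq:stage} yields
\begin{equation}\label{eq:fejer}
\norm{\bar y_j-z^\star}^2+S_j^4\norm{\bar g_j}^2\le\norm{z_j-z^\star}^2 .
\end{equation}
To compare consecutive stages, put $f:=S_{j+1}\bar g_{j+1}$, $f_0:=S_{j+1}\bar g_j$ and $e:=(z_{j+1}-\bar y_j)/S_{j+1}$.
Then $\norm e\le2E_j$, and \eqref{eq:diagonal} gives $\norm{Q(g_{j+1}-g_j)}^2\le\ip{e-f,f-f_0}$.
Equivalently,
\[
\norm{f-\tfrac12(f_0+e)}^2+\norm{Q(g_{j+1}-g_j)}^2\le\tfrac14\norm{f_0-e}^2 .
\]
Hence the pair $(f,Q(g_{j+1}-g_j))$ has norm at most $\norm{f_0}+\norm e$.
By \eqref{eq:stage} and \eqref{eq:stage_error},
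\begin{equation}\label{eq:consecutive}
\norm{\bar g_{j+1}}\le\norm{\bar g_j}+2E_j/S_{j+1},\qquad
\norm{u^*_{j+1}}\le S_{j+1}\norm{\bar g_j}+3E_j .
\end{equation}

We show by induction that $E_j\le\zeta_jS_jR_j$ for $j<2m$.
We have $E_0=0$.
Suppose that the bound holds for all indices up to $j$, and let $i\le j+1$.
\begin{compactitem}[$\diamond$]
\item If $i\le m$, then \eqref{eq:stage_error} and \eqref{eq:fejer} give $\norm{z_i-z^\star}\le R+R\sum_{l<i}\zeta_l\le2R$.
So $\norm{\bar g_i}\le2R_i$.
\item If $i>m$, then \eqref{eq:consecutive} gives $\norm{\bar g_i}\le2R_m+4R_m\sum_{l\ge m}\zeta_l\le3R_m$.
\end{compactitem}
The second inequality in \eqref{eq:consecutive} now bounds $\norm{u^*_{j+1}}$ by $(8+\frac34)S_{j+1}R_{j+1}$ if $j<m$, and by $(3+\frac34)S_{j+1}R_{j+1}$ if $j\ge m$.
For $j+1<2m$, our choice of $\zeta$ therefore gives $E_{j+1}\le\zeta_{j+1}S_{j+1}R_{j+1}$, which completes the induction.

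In particular $\norm{\bar g_{2m}}\le3\cdot4^{-m}R$.
Since $S_{2m}=1$, we have $y_{2m}+g_{2m}=Vz$, and so $\Phi z=\bar g_{2m}$.
Finally, \eqref{eq:lift} gives $\beta\norm{Gz}\le(12+\frac7{16})4^{-m}R$, which proves (i).
\end{proof}

\lead{(b) Main result 2: Lower bounds.}

\begin{theorem}\label{th:lower}
Consider a deterministic cyclic method with delay $\tau$, any finite width $M$ and unlimited storage.
Suppose that it makes $K\ge1$ passes and outputs $z$, and let $p\ge nK(M+2)+2$.
\begin{compactitem}
\item[\rm(i)] Some instance satisfying Assumption~\ref{as:A1} has $\norm{Gz}\ge\frac{R}{2\beta(\lceil nK/\tau\rceil+1)}$.
\item[\rm(ii)] If $n\ge2$, some instance satisfying Assumption~\ref{as:A1} has $\norm{Gz}\ge\frac{R}{6\beta(2K+1)^2}$.
\item[\rm(iii)] If $n\ge2$ and the co-coercivity of the components is replaced by
\begin{equation}\label{eq:average}
\ip{Gx-Gy,x-y}\ge\frac\beta n\sum_{i=1}^n\norm{G_ix-G_iy}^2\qquad\forall x,y\in\R^p,
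\end{equation}
then some instance has $\norm{Gz}\ge\frac{R}{6\beta(2K+1)}$.
\end{compactitem}
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_d$ be orthonormal vectors, to be chosen during the run.
Write $x_j:=\ip{e_j,x}$ for $j\ge1$, and put $x_0:=R/\sqrt d$ and $e_0:=0$.
All operators below vanish at $x^\star:=(R/\sqrt d)\sum_je_j$, which has norm $R$.
We always choose $e_d$ last, orthogonal to all submitted points and to $z$.
Then $\sum_{j=1}^d(z_j-z_{j-1})=-R/\sqrt d$.

(i) Let $d:=\lceil nK/\tau\rceil+1$ and $G_ix:=\frac1{2\beta}\sum_{j=1}^d(x_j-x_{j-1})e_j$ for all $i$.
The linear part of $F_i$ is a shift on the span of the $e_j$ and the identity on its complement, so $F_i$ is nonexpansive.
Group the visits into blocks of length $\tau$.
The points of block $k$ depend only on the answers of earlier blocks.
Once they are known, choose $e_k$ orthogonal to all points submitted so far.
The answers of block $k$ then involve only $e_1,\dots,e_k$, so the construction is consistent.
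Pairing $Gz$ with $\sum_je_j$ gives $\norm{Gz}\ge R/(2\beta d)$.

(ii) Let $d:=2K+1$.
Assign the odd indices $j$ to the first $\lceil n/2\rceil$ components, and the even indices to the others.
If component $i$ belongs to a group of size $n'$ with index set $A$, put
\[
G_ix:=\frac{n}{6\beta n'}\sum_{j\in A}(x_j-x_{j-1})(e_j-e_{j-1}).
\]
Since $n/n'\le3$, the linear part is symmetric positive semidefinite with norm at most $1/\beta$.
So $G_i$ is $\beta$-co-coercive.
The run consists of $2K$ blocks that alternate between the two groups.
Just before block $k$, choose $e_k$ orthogonal to all earlier points.
The points of block $k$ have $x_j=0$ for $j>k$, and $k+1\notin A$, so the answers involve only $e_1,\dots,e_k$.
Pairing $Gz$ with $\sum_jje_j$, whose norm is at most $d^{3/2}$, gives $\norm{Gz}\ge R/(6\beta d^2)$.

(iii) Use the construction of (ii) with $e_j$ in place of $e_j-e_{j-1}$.
Then $G$ is one third of the operator in (i), so it is $3\beta$-co-coercive and $\norm{Gz}\ge R/(6\beta d)$.
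The two groups have orthogonal ranges.
Hence $\frac1n\sum_i\norm{G_ix-G_iy}^2\le3\norm{Gx-Gy}^2$, and \eqref{eq:average} holds.
\end{proof}

For $n\ge2$, large $\kappa$ and high dimension, the deterministic pass complexity is therefore $\Theta(\sqrt\kappa+\tau\kappa/n)$, with or without a buffer.
Delays up to $n/\sqrt\kappa$ do not affect its order.
By part (iii), the $\BigO{1/\epsilon}$ passes stated in \cite{NT2025} cannot be improved under \eqref{eq:average} alone.

\lead{(c) An explicit variant with logarithmic memory.}
Lemma~\ref{le:amplify} uses very large parameters.
If a constant loss per level is acceptable, there is a much simpler recursion.

Given $\gamma>0$ and available vectors $a,a'$, a \emph{routine of gain $A$} leaves one new node on the stack.
This node has the form $y+\gamma g=Q(a+\gamma a')+Vz$ for some $z\in\R^p$, and it satisfies
\begin{equation}\label{eq:gain}
\ip{\bar y-\bar a,\,\bar g-\bar a'}+A\gamma\norm{\bar g-\bar a'}^2\le0 .
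\end{equation}
Pushing the node $y+\gamma g=a+\gamma a'$ is a routine of gain one.

\begin{lemma}\label{le:sine}
For every integer $r\ge2$, $r$ consecutive calls to a routine of gain $A$ form a routine of gain $A/\sin^2\frac{\pi}{2r}$.
\end{lemma}

\begin{theorem}\label{th:simple}
Let $r\ge2$ and $L\ge0$ be integers, and let $A:=(\sin\frac\pi{2r})^{-2L}$.
Under Assumption~\ref{as:A1}, a deterministic cyclic method of width $M=L(r-1)+1$ and storage $\BigO{\tau M}$ finds $z$ with $\norm{Gz}\le5R/(\beta A)$ in $\BigO{r^L(1+\tau\sqrt A/n)}$ passes.
\end{theorem}

\begin{proof}
Let $N$ be the least multiple of $n$ with $N\ge\max\{2n,4\tau\sqrt A\}$.
Applying Lemma~\ref{le:sine} $L$ times gives a routine of gain $A$ that uses $r^L$ sweeps.
Each level holds at most $r-1$ nodes while it waits for a call, so the height is at most $M$.
Run the routine with $\gamma=1$ and $a=a'=0$.
The resulting node is diagonal, with $y+g=Vz$.
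By \eqref{eq:gain} and $\ip{\bar y-z^\star,\bar g}\ge0$, we have $A\norm{\bar g}^2\le-\ip{z^\star,\bar g}$.
Thus $\norm{\Phi z}\le R/A$, and \eqref{eq:lift} and \eqref{eq:sweep} finish the proof.
\end{proof}

For $r=3$, three times as many sweeps divide the bound on the residual by four, at the price of two more nodes.
When $n\ge\tau\sqrt\kappa$, this already gives $\BigO{\kappa^{0.793}}$ passes with width $\log_2\kappa+\BigO1$.
The exponent tends to $\frac12$ as $r$ grows, and the width is of order $\log\kappa$ for each fixed $r$.

\begin{remark}[\textbf{Limitations}]
The exponent $80$ in Theorem~\ref{th:main} has not been optimized, and it makes that theorem an asymptotic statement.
Replaying a stack requires exact and repeatable evaluations.
We prove no lower bound on memory.
In particular, we do not know whether a bounded number of vectors allows $o(\kappa)$ passes.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
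\section{Applications}\label{sec:applications}

\subsection{A server-worker system with stateless workers}

\noindent\textbf{(a) The computing mechanism.}
Worker $i$ can evaluate only $G_i$.
In each round, the server broadcasts a message, the workers compute independently, and the server receives the sum of their replies.
The workers may reply in any order, and they keep nothing after the round.

\lead{(b) Communication complexity.}

\begin{corollary}\label{co:stateless}
Under Assumption~\ref{as:A1}, this system finds $z$ with $\norm{Gz}\le\epsilon$ in $\BigO{\sqrt\kappa}$ rounds.
Every message and every local memory holds $(\log2\kappa)^{\BigO1}$ vectors, and each worker makes $\sqrt\kappa\,(\log2\kappa)^{\BigO1}$ evaluations per round.
\end{corollary}

\begin{proof}
Use Theorem~\ref{th:main} with $\tau=n$.
Recursion \eqref{eq:recursion} then couples only indices $t$ that are congruent modulo $n$, and these all belong to one component.
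Given the description of the stack, worker $i$ runs through its own $N/n+1=\BigO{\sqrt\kappa}$ indices and returns its contribution to the means.
So one sweep is one round.
\end{proof}

For $n\ge2$, this number of rounds is optimal for deterministic methods in high dimension, even if the workers keep a state.
To see this, take the instance of Theorem~\ref{th:lower}(ii) with $d=K+1$, where $K$ is now the number of rounds.
In round $k$, first run the group that does not own the index $k$, then choose $e_k$, and then run the other group.
The same proof gives $\norm{Gz}\ge R/(6\beta(K+1)^2)$.

\subsection{Strongly monotone equations and generalized equations}

\begin{corollary}\label{co:extensions}
Suppose that every $G_i$ is $\beta$-co-coercive.
\begin{compactitem}
\item[\rm(i)] Let $G$ be $\mu$-strongly monotone, and put $\hat\kappa:=1/(\beta\mu)$.
Then every $\BigO{\sqrt{\hat\kappa}+\tau\hat\kappa/n}$ passes halve the distance to $x^\star$.
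The storage is $\tau(\log4\hat\kappa)^{\BigO1}$, regardless of the final accuracy.
\item[\rm(ii)] Let $T$ be maximal monotone with a computable resolvent, and let $0\in Gx^\star+Tx^\star$.
Then a point $x$ with $\operatorname{dist}(0,Gx+Tx)\le\epsilon$ is found within the bounds of Theorem~\ref{th:main}, where $R:=\norm{x^\star-2\beta Gx^\star}$.
\end{compactitem}
\end{corollary}

\begin{proof}
(i) We have $\norm{z-x^\star}\le\norm{Gz}/\mu$.
Take the least $m$ with $4^m\ge26\hat\kappa$, and restart the method from its output.

(ii) Let $J_T:=(I+2\beta T)^{-1}$, and consider the backward-forward operators $\tilde G_iz:=G_i(J_Tz)+(z-J_Tz)/(2\beta)$.
They are $\beta$-co-coercive, because $I-2\beta\tilde G_i=F_iJ_T$ is nonexpansive.
Their average $\tilde G$ vanishes at $x^\star-2\beta Gx^\star$ and satisfies $\tilde Gz\in(G+T)(J_Tz)$.
Apply Theorem~\ref{th:main} to $\tilde G$ and return $x:=J_Tz$.
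\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs of the Technical Lemmas}

\subsection{Proof of Lemma~\ref{le:halpern}: The reference sequence}

Put $U_k:=k\ip{u_k,v_k}+k^2\norm{v_k}^2$.
Then $U_1=0$.
Substituting $(k+1)(u_{k+1}+v_{k+1})=k(u_k-v_k)$ and expanding, we get
\[
U_{k+1}-U_k=-k(k+1)\ip{u_{k+1}-u_k,\,v_{k+1}-v_k}\le0 .
\]
Hence $\ip{u_k,v_k}\le-k\norm{v_k}^2$.
This gives $k\norm{v_k}\le\norm{u_k}$ and
\[
\norm{w_k}^2-\norm{w_{k-1}}^2=-4k^2\ip{u_k,v_k}\ge k\norm{\Delta w_k}^2 .
\]
In particular, $\norm{w_k}$ is nondecreasing, and so $\norm{u_B}\le\rho$.
For $0\le t\le2B$ we also get
\[
\norm{u_B+tv_B}^2\le\norm{u_B}^2+t(t-2B)\norm{v_B}^2\le\rho^2 .
\]
Let $q_k:=w_k-k(u_B-v_B)$.
By monotonicity,
\[
\norm{q_k}\le k\norm{(u_k+v_k)-(u_B+v_B)}=\norm{q_{k-1}-u_B-(2k-1)v_B}\le\norm{q_{k-1}}+\rho .
\]
Since $q_0=0$ and $\norm{u_B-v_B}=\rho$, we obtain $\norm{w_k}\le2k\rho$.
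Therefore $\norm{u_k}\le2\rho$. \qed

\subsection{Proof of Lemma~\ref{le:lift}: The compression of $\T$}

Let $\phi:=\pi\tau/N\le\pi/4$.
We have $2\sigma_t\sigma_{t+\tau}=\cos\phi-\cos(\pi(2t-1+\tau)/N)$.
When $t$ runs over one residue class modulo $n$ in $\{1,\dots,N\}$, the last angle takes $N/n\ge2$ equally spaced values on the circle.
These cosines sum to zero.
All components therefore receive the same weight, and
\[
V^*\T Vz=\frac1{\norm\sigma^2}\sum_{t=1}^N\sigma_t\sigma_{t+\tau}F_{i(t)}z=qFz,\qquad q:=\frac{N\cos\phi}{2\norm\sigma^2}.
\]
Moreover, $\norm\sigma^2=\frac N2+\sum_{t\le\tau}\sigma_t^2$ and $\sum_{t\le\tau}\sigma_t^2\le\tau\phi^2/3\le N\phi^2/12$.
Hence
\[
1>q\ge(1-\phi^2/2)(1-\phi^2/6)\ge1-7\tau^2/N^2>\tfrac12 .
\]
So $qF$ is a contraction, and its fixed point $z^\star$ is a zero of
\begin{equation}\label{eq:Phi}
2\Phi z=z-qFz=2\beta q\,Gz+(1-q)z .
\end{equation}
Thus $Gz^\star$ is a negative multiple of $z^\star$.
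Monotonicity of $G$ gives $\ip{z^\star,z^\star-x^\star}\le0$, and so $\norm{z^\star}\le R$.
The contraction property gives $(1-q)\norm{z-z^\star}\le2\norm{\Phi z}$.
By \eqref{eq:Phi}, we conclude that $2\beta q\norm{Gz}\le4\norm{\Phi z}+(1-q)R$, which implies \eqref{eq:lift}. \qed

\subsection{Proof of Lemma~\ref{le:target}: Approximating and rounding a target}

(i) Scale the frame by $I/h$.
This does not change the relative error in $u^*$.
The new frame has strength $s$, and the original target now satisfies $u^*+hv^*=0$.
Start from $a=0$.
Call the solver in the frame translated by $(a,-a/h)$, let $(e,f,\xi)$ be its output in the translated coordinates, and replace $a$ by $a-2f$.

Put $x:=a-u^*$ before the update.
In the translated coordinates, the original target is $(-x,x/h)$.
So \eqref{eq:mixture} gives $\ip{e+x,f-x/h}+\xi\ge0$.
Using \eqref{eq:solver}, Young's inequality and $2\delta h\ge1$, we obtain
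\[
\ip{x,f}\ge\frac{\norm x^2}h+\frac{\ip{e,x}}h+\norm f^2+\delta\norm e^2\ge\norm f^2+\frac{\norm x^2}{2h}.
\]
Therefore $\norm{x-2f}^2\le(1-2/h)\norm x^2$, and (i) follows by repeating the step.

(ii) Return to the given frame, and apply (i) with $\zeta=1/(8S^2)$.
By \eqref{eq:frame},
\[
\nu(y-y_0)+\nu^{-1}(g-g_0)=P(Su+S^{-1}v)+Q(u+v).
\]
At the target, the right-hand side equals $(S-S^{-1})Pu^*$.
Store $\bar a$, delete all added nodes, and push the node for which the left-hand side equals $(S-S^{-1})Pa$.

Let $\Delta$ denote the difference between this node and the target.
By \eqref{eq:frame}, $S\ge1$ and monotonicity,
\[
S^{-2}\big(\norm{\Delta u}^2+\norm{\Delta v}^2\big)
\le\nu^2\norm{\Delta y}^2+\nu^{-2}\norm{\Delta g}^2
\le\norm{\nu\Delta y+\nu^{-1}\Delta g}^2
\le S^2\norm{a-u^*}^2 .
\]
Since $\norm{u^*}=\norm{v^*}$, this gives $\norm{\Delta u}^2+\norm{\Delta v}^2\le\norm{v^*}^2/64$.
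Hence $\norm{v^*}\le\frac87\norm v$, and $\norm{u+v}=\norm{\Delta u+\Delta v}\le\frac{\sqrt2}8\norm{v^*}\le\frac14\norm v$. \qed

\subsection{Proof of Lemma~\ref{le:amplify}: Amplification}

We argue in the working frame, where the required inequality \eqref{eq:solver} reads
\begin{equation}\label{eq:goal}
\ip{u,v}+\xi+(1+\delta)H\norm v^2+\frac\delta H\norm u^2\le0 .
\end{equation}
Let $(u_k,v_k,w_k)$ and $\rho$ be given by Lemma~\ref{le:halpern} for the image of $\Mc$ in this frame.
Then $\norm{\Delta w_k}\le4\rho$ and $\norm{w_k}\le B\rho$ for $k\le B$.
Since $\ell\ge2c\ge2$, we have $\eta\le\frac12$ and $B/2\le H\le B$.
The hidden constants below do not depend on $c$.

\smallskip\noindent\textit{\underline{Step 1}. Cost and memory.}
Each frame in the reconstruction has strength $hs$, where $h=2b\sqrt\theta=16\ell^{25}\le H$.
Thus $2\delta h\ge1$, $hs\ge1$ and $\ln(8h^2s^2)\le\ell$.
So Lemma~\ref{le:target}(ii) applies and uses at most $h\ell$ calls.
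Since $Jh\ell=2\eta B$ and $J\le\eta B$, the total cost is at most
\[
(B+Jh\ell)K+J\le(1+3\eta)BK .
\]
The guide has peak at most $BJ+M$.
The reconstruction has peak at most $J+h\ell J+M\le BJ+M$.
It uses the guide only through the stored means, so the deletion is legitimate and exactly $J$ nodes remain.

\smallskip\noindent\textit{\underline{Step 2}. The guide stays close to the reference sequence.}
Put $d_k:=\tilde w_k-w_k$ and $e_k:=\tilde u_k-\tilde w_{k-1}/k$.
Then
\[
\Delta d_k=-2k(\tilde v_k-v_k),\qquad d_{k-1}/k=\tilde u_k-u_k-e_k-v_k .
\]
We use \eqref{eq:mixture}, then \eqref{eq:solver} for the triple $(e_k,\tilde v_k,\tilde\xi_k)$, and then Young's inequality:
\begin{align*}
\frac{\norm{d_k}^2-\norm{d_{k-1}}^2}{4k^2}
&=-\ip{\tilde v_k-v_k,\,\tilde u_k-u_k}+\ip{\tilde v_k-v_k,\,e_k+\tilde v_k}\\
&\le-\delta\norm{e_k}^2-\delta\norm{\tilde v_k}^2-\ip{v_k,\,e_k+\tilde v_k}
\le\frac{\norm{v_k}^2}{2\delta}.
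\end{align*}
Since $k\norm{v_k}\le2\rho$ and $b=8J/\delta$, summing gives
\begin{equation}\label{eq:guide}
\norm{d_k}^2\le8B\rho^2/\delta=b^2\rho^2\qquad(k\le B).
\end{equation}

\smallskip\noindent\textit{\underline{Step 3}. The reconstruction stays close to the reference sequence.}
Put $W_j:=w_{jb}$, $D_j:=\hat W_j-W_j$ and $X_j:=t_j\hat u_j-W_j$, and write $\norm x_\Theta^2:=\ip{x,\Theta x}$.
Let $I_j:=\{(j-1)b+1,\dots,jb\}$, so that $\sum_{k\in I_j}k=bt_j$.
For $k\in I_j$, the vector $r_k:=t_ju_k-W_j$ satisfies
\[
\norm{r_k}\le\norm{ku_k-W_j}+|k-t_j|\,\norm{u_k}\le5b\rho .
\]
Monotonicity gives $\ip{\hat v_j-v_k,\,X_j-r_k}\ge0$.
Multiply by $2k$ and sum over $I_j$.
Since $\sum_{k\in I_j}2k(\hat v_j-v_k)=-\Delta D_j$ and $\norm{\Delta W_j}\le4b\rho$, we obtain
\begin{equation}\label{eq:cell}
\ip{\Delta D_j,X_j}\le5b\rho\big(\norm{\Delta\hat W_j}+4b\rho\big)\le5b\rho\norm{\Delta D_j}+40b^2\rho^2 .
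\end{equation}

Next, let $f_j:=t_j(\hat u_j+2b\Theta\hat v_j-a_j)$.
The definitions of $a_j$ and $\hat W_j$ give
\begin{equation}\label{eq:X}
X_j=\Theta D_j+(I-\Theta)d_{jb}+f_j ,
\end{equation}
and the guarantee of Lemma~\ref{le:target}(ii), written in the working frame, gives
\begin{equation}\label{eq:f}
\norm{\Theta^{-1/2}f_j}\le\tfrac14\norm{\Delta\hat W_j}_\Theta\le\tfrac14\norm{\Delta D_j}_\Theta+b\rho .
\end{equation}
Insert \eqref{eq:X} into \eqref{eq:cell}, and use \eqref{eq:guide}, \eqref{eq:f} and $\sqrt\theta\norm x\le\norm x_\Theta\le\norm x$.
The result is
\begin{align*}
\tfrac12\norm{D_j}_\Theta^2-\tfrac12\norm{D_{j-1}}_\Theta^2+\tfrac14\norm{\Delta D_j}_\Theta^2
&\le7b\rho\norm{\Delta D_j}+40b^2\rho^2\\
&\le\tfrac18\norm{\Delta D_j}_\Theta^2+138\,b^2\rho^2/\theta .
\end{align*}
Summing over $j$, we see that $\max_j\norm{D_j}^2$ and $\sum_j\norm{\Delta D_j}^2$ are both $\BigO{Jb^2\rho^2/\theta^2}$.
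By \eqref{eq:params}, $\sqrt J\,b/\theta=\eta^8B$.
Using \eqref{eq:guide}, \eqref{eq:X}, \eqref{eq:f} and the Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{eq:close}
\norm{D_j}+\norm{t_j\hat u_j-\hat W_j}=\BigO{\eta^8B\rho},\qquad
\sum_{j=1}^J\norm{\Delta\hat W_j}=\BigO{\eta^{-4}B\rho}.
\end{equation}

\smallskip\noindent\textit{\underline{Step 4}. The output satisfies \eqref{eq:goal}.}
Put $B_0:=(1-\eta)B$ and $Z:=\sum_j\omega_jbt_j^2$.
The weights of the output are $\omega_jbt_j^2/Z$, and
\[
\eta(1-\eta)^2B^3\le Z\le2\eta B^3 .
\]
Let
\[
\Sigma:=\sum_j\omega_j\big(\norm{W_j}^2-\norm{W_{j-1}}^2\big)=\norm{w_B}^2-(1-\eta^3)\norm{w_{B_0}}^2 .
\]
By \eqref{eq:halpern_bounds},
\begin{equation}\label{eq:Sigma}
\Sigma\ge\eta^3B^2\rho^2\qquad\text{and}\qquad \Sigma\ge B_0\sum_{B_0<k\le B}\norm{\Delta w_k}^2 .
\end{equation}
We estimate the three parts of \eqref{eq:goal} in terms of $\Sigma$.

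First, $\ip{u,v}+\xi$ is the weighted average of the products $\ip{\hat u_j,\hat v_j}$.
Since $2\ip{\hat W_j,\Delta\hat W_j}\ge\norm{\hat W_j}^2-\norm{\hat W_{j-1}}^2$, the bounds \eqref{eq:close} and \eqref{eq:Sigma} give
\begin{align}
Z\big(\ip{u,v}+\xi\big)&=-\tfrac12\sum_j\omega_j\ip{t_j\hat u_j,\Delta\hat W_j}\notag\\
&\le-\tfrac14\big(\norm{\hat W_J}^2-(1-\eta^3)\norm{\hat W_{(1-\eta)J}}^2\big)+\BigO{\eta^4B^2\rho^2}
\le-\tfrac14\Sigma+\BigO{\eta\Sigma}.\label{eq:part1}
\end{align}

Second, $-2Zv=\sum_j\omega_jt_j(\Delta W_j+\Delta D_j)$.
The numbers $\omega_jt_j$ are nondecreasing and at most $B$.
Summation by parts therefore bounds the contribution of the $\Delta D_j$ by $2B\max_j\norm{D_j}=\BigO{\eta^8B^2\rho}$.
The $\Delta W_j$ with $j\le(1-\eta)J$ contribute at most $4\eta^3B^2\rho$.
By \eqref{eq:Sigma}, both quantities are $\BigO{\eta^{3/2}B\sqrt\Sigma}$.
The remaining terms contribute at most
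\[
B\sum_{B_0<k\le B}\norm{\Delta w_k}\le B\sqrt{\eta\Sigma/(1-\eta)} .
\]
Hence $4Z^2\norm v^2\le(1+\BigO\eta)\eta B^2\Sigma$, and the lower bound on $Z$ gives
\begin{equation}\label{eq:part2}
Z(1+\delta)H\norm v^2\le\tfrac14(1-c\eta)\Sigma+\BigO{\eta\Sigma}.
\end{equation}

Third, $\norm{t_j\hat u_j}=\BigO{B\rho}$ by \eqref{eq:close}, and $\sum_j\omega_jbt_j\le2\eta B^2$.
So $\norm u=\BigO\rho$, and
\begin{equation}\label{eq:part3}
Z\frac\delta H\norm u^2=\BigO{\eta^4B^2\rho^2}=\BigO{\eta\Sigma}.
\end{equation}

Adding \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3}, we find that $Z$ times the left-hand side of \eqref{eq:goal} is at most $\frac14(C-c)\eta\Sigma$.
Here $C$ is an absolute constant that does not depend on $c$.
The choice $c:=\max\{C,1\}$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{le:sine}: The explicit recursion}

In the coordinates $(y-a,\gamma(g-a'))$, monotonicity and the definition of a routine keep their form.
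So we may assume $\gamma=1$ and $a=a'=0$.
Put
\[
\varphi:=\frac\pi{2r},\qquad \Gamma_j:=\frac{\sin^2j\varphi}{\sin^2\varphi},\qquad
\gamma_j:=\Gamma_j-\Gamma_{j-1}=\frac{\sin(2j-1)\varphi}{\sin\varphi}.
\]
Then $\gamma_1=\gamma_r=1$ and $\Gamma_r=1/\sin^2\varphi$.
For $1\le j<r$, the sum-to-product formulas give
\begin{equation}\label{eq:trig}
\gamma_j-1=2\sqrt{\Gamma_{j-1}}\cos j\varphi,\qquad \gamma_{j+1}+1=2\sqrt{\Gamma_{j+1}}\cos j\varphi .
\end{equation}
Call $j$ has the data $(\gamma_j,a_j,a_j')$ and returns $(y_j,g_j)$.
We take $a_1=a_1'=0$ and, for $j\ge2$,
\[
a_j:=\frac{\Gamma_{j-1}}{\Gamma_j}P(y_{j-1}-2A\gamma_jg_{j-1})+\frac{\gamma_j-1}{\gamma_j+1}Q(\gamma_jg_{j-1}-y_{j-1}),
\qquad a_j':=\frac{\Gamma_{j-1}}{\Gamma_j}Pg_{j-1}.
\]
Since $\gamma_r=1$, we have $Q(y_r+g_r)=0$.
The last node thus has the required form, and the other $r-1$ nodes can be deleted.
It remains to check \eqref{eq:gain}.
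For $2\le j\le r$ let $\lambda_j:=\Gamma_{j-1}\Gamma_j/\gamma_j$.

\smallskip\noindent\textit{The means.}
Put $U_j:=\Gamma_j\ip{\bar y_j,\bar g_j}+A\Gamma_j^2\norm{\bar g_j}^2$.
By \eqref{eq:gain}, $U_1\le0$.
Expanding both sides shows that
\[
\Delta U_j+\lambda_j\ip{\Delta\bar y_j,\Delta\bar g_j}
=\frac{\Gamma_j^2}{\gamma_j}\Big(\ip{\bar y_j-\bar a_j,\,\bar g_j-\bar a_j'}+A\gamma_j\norm{\bar g_j-\bar a_j'}^2\Big),
\]
and the right-hand side is nonpositive by \eqref{eq:gain}.
Monotonicity gives $-\ip{\Delta\bar y_j,\Delta\bar g_j}\le\ip{Q\Delta y_j,Q\Delta g_j}$.
Hence
\begin{equation}\label{eq:Ur}
U_r\le\sum_{j=2}^r\lambda_j\ip{Q\Delta y_j,Q\Delta g_j}.
\end{equation}

\smallskip\noindent\textit{The remaining parts.}
Put $x_j:=Q(y_j+g_j)$, $\psi_1:=0$, and $\psi_j:=Q\Delta g_j+x_{j-1}/(\gamma_j+1)$ for $j\ge2$.
The relation $Q(y_j+\gamma_jg_j)=Qa_j$ reads $x_j=-(\gamma_j-1)\psi_j$.
Together with \eqref{eq:trig}, this gives for $j\ge2$
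\[
\frac{x_{j-1}}{\gamma_j+1}=-\sqrt{\frac{\Gamma_{j-2}}{\Gamma_j}}\,\psi_{j-1},\qquad
Q\Delta g_j=\psi_j-\frac{x_{j-1}}{\gamma_j+1},\qquad
Q\Delta y_j=-\gamma_j\Big(\psi_j+\frac{x_{j-1}}{\gamma_j+1}\Big).
\]
Therefore
\[
\lambda_j\ip{Q\Delta y_j,Q\Delta g_j}=\Gamma_{j-2}\Gamma_{j-1}\norm{\psi_{j-1}}^2-\Gamma_{j-1}\Gamma_j\norm{\psi_j}^2 .
\]
The sum in \eqref{eq:Ur} telescopes to a nonpositive number.
So $U_r\le0$, which is \eqref{eq:gain} with gain $A\Gamma_r$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}
\small

\bibitem{ACGN2025} A.~\AA kerman, E.~Chenchene, P.~Giselsson, and E.~Naldi. Splitting the forward-backward algorithm: A full characterization. arXiv:2504.10999, 2025.

\bibitem{AllenZhu2018} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{AS2015} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

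\bibitem{BC2017} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{CAD2024} X.~Cai, A.~Alacaoglu, and J.~Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. arXiv:2310.02987, 2023.

\bibitem{CS2026} Y.~Censor and Y.~Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.

\bibitem{CL1971} M.~G. Crandall and T.~M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{Amer. J. Math.}, 93, 1971.

\bibitem{Giselsson2017} P.~Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.}, 19, 2017.

\bibitem{GOP2017} M.~G\"urb\"uzbalaban, A.~Ozdaglar, and P.~Parrilo. On the convergence rate of incremental aggregated gradient algorithms. \emph{SIAM J. Optim.}, 27, 2017.

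\bibitem{HH1992} U.~Haagerup and P.~de~la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. \emph{Proc. Amer. Math. Soc.}, 115, 1992.

\bibitem{Halpern1967} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73, 1967.

\bibitem{JZ2013} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.

\bibitem{Kim2021} D.~Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190, 2021.

\bibitem{LOZ2023} G.~Lan, Y.~Ouyang, and Z.~Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv preprint, 2023.

\bibitem{Lieder2021} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15, 2021.

\bibitem{MT2023} Y.~Malitsky and M.~K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. \emph{Math. Program.}, 201, 2023.

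\bibitem{MGR2018} A.~Mokhtari, M.~G\"urb\"uzbalaban, and A.~Ribeiro. Surpassing gradient descent provably: A cyclic incremental method with linear convergence rate. \emph{SIAM J. Optim.}, 28, 2018.

\bibitem{NT2025} N.~Nguyen-Trung and Q.~Tran-Dinh. A class of accelerated fixed-point-based methods with delayed inexact oracles and its applications. arXiv:2512.13547, 2025.

\bibitem{ParkRyu2022} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, 2022.

\bibitem{SS1999} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7, 1999.

\bibitem{Spingarn1983} J.~E. Spingarn. Partial inverse of a monotone operator. \emph{Appl. Math. Optim.}, 10, 1983.

\bibitem{WS2016} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.

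\bibitem{ZCSL2024} S.~Zhang, S.~Choudhury, S.~U. Stich, and N.~Loizou. Communication-efficient gradient descent-ascent methods for distributed variational inequalities: Unified analysis and local updates. In \emph{ICLR}, 2024.

\bibitem{Zhou2026} Q.~Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

\end{thebibliography}

\end{document}
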